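\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{The Gain from Adapting Expansion Points in\\
Model Order Reduction of Dissipative LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time domain model order reduction by orthogonal polynomials is moment matching
at expansion points that do not depend on the system. We determine, up to
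logarithmic factors, how many shifted linear solves are saved by adapting these
points. We consider deterministic algorithms that access $A$ only through solves
and products, in the worst case over dissipative single-input systems with
$T\|A\|\le N$ on a horizon $T$. The target is the state error of the rank $k$
proper orthogonal decomposition of the impulse response, $k\ll N$, up to a fixed
factor of at least $10$ and a tolerance polynomially small in $N$. If the points
are chosen in a fixed number $R$ of rounds, then $k(N/k)^{1/(2-2^{1-R})}$ solves
are necessary and sufficient. With unlimited adaptation the number is
$\sqrt{kN}$, although $O(k\log N)$ suitable points always exist. If the target
is instead the best order $k$ error for a scalar output, then $N$ solves are
needed even with unlimited adaptation, and the Laguerre time domain method is
already optimal up to logarithmic factors.
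\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a linear time-invariant (LTI) system
\begin{equation}\label{eq:LTI}
 \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\end{equation}
on $[0,T]$, with $A\in\C^{n\times n}$, $B\in\C^n$ and $C\in\C^{1\times n}$.
Throughout, we assume
\begin{equation}\label{eq:class}
 A+A^*\le 0,\qquad T\|A\|\le N,
\end{equation}
where $N\ge2$ is known and $n$ is arbitrary. The first condition, dissipativity,
holds for passive systems in energy coordinates. The number $N$ bounds the ratio
of the horizon to the fastest time scale.

Model order reduction (MOR) replaces \eqref{eq:LTI} by a reduced order model
(ROM) $\dot x_r=A_rx_r+B_ru$ of order $r\ll n$ with $x\approx Vx_r$. For the
impulse responses $h(t)=e^{tA}B$ and $h_r(t)=Ve^{tA_r}B_r$ we have
\[
 \max_{t\le T}\|x(t)-Vx_r(t)\|\le\sqrt T\,\|h-h_r\|_T\,\|u\|_{L^2(0,T)},
 \qquad \|f\|_T^2:=\frac1T\int_0^T\|f(t)\|^2\,dt .
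\]
For a ROM of order $k$, the error $\|h-h_r\|_T$ is at least the error of the
proper orthogonal decomposition (POD),
\[
 \tau_k:=\min_{\dim W\le k}\|(I-\Pi_W)h\|_T ,
\]
where $\Pi_W$ is the orthogonal projector onto $W$. The corresponding benchmark
for the output is
$\rho_k:=\inf\|Ch-C_ke^{tA_k}B_k\|_T$, the infimum over all systems
$(A_k,B_k,C_k)$ of order at most $k$.

Moment matching builds a ROM from linear solves with $sI-A$ at certain expansion
points $s$. Hund and Saak~\cite{HS} identified their variant of the time domain
method of Jiang and Chen~\cite{JC} as moment matching at points determined by the
polynomial family. For Laguerre polynomials such an identification goes back to
Eid~\cite{Eid}. Hund and Saak concluded that methods which fit the points to the
system, such as the iterative rational Krylov algorithm (IRKA)~\cite{GAB}, have
the advantage. However, fitting the points consumes solves as well. This raises
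the question of how large the advantage is when all solves are counted.

Many adaptive rules have been proposed (see, e.g.~\cite{DS,Kue,AW}). A priori
bounds for rational Krylov methods typically depend on a region containing the
spectrum or the field of values (see, e.g.~\cite{BR,GS}), rather than on
$\tau_k$. Lower bounds valid for all algorithms are classical for
matrix--vector products~\cite{NY}, and for linear systems they have been extended
to randomized methods~\cite{DEM}. They do not apply here, because one solve
already inverts $A$. We are not aware of an earlier polynomial lower bound on the
number of shifted solves needed for near-optimal MOR, or of an earlier trade-off
between solves and rounds of adaptation.

We study two tasks for a factor $\kappa\ge1$ and a tolerance $\eps>0$. They are
to find functions $\tilde h$ and $\tilde y$, respectively, with
\begin{align}
 \|h-\tilde h\|_T&\le\kappa\,\tau_k+\eps\|B\|, \label{eq:state}\\
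 \|Ch-\tilde y\|_T&\le\kappa\,\rho_k+\eps\|B\|\|C\|. \label{eq:output}
\end{align}
Table~\ref{tab:main} gives their worst-case cost over the class \eqref{eq:class}
for deterministic algorithms that choose their expansion points in $R$ rounds, as
defined in Section~\ref{subsec:model}. The exponent in the first row is
\[
 \beta_R:=\frac1{2-2^{1-R}},\qquad \beta_\infty:=\frac12 .
\]
The same exponents occur in batched bandit problems~\cite{PRCS}.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient numbers of solves, up to constants and powers
of $\log N$. Here $R$ and $\kappa\ge10$ are fixed, $\eps=N^{-a}$ with fixed
$a\ge3/2$, and $1\le k\le cN$ with $c=c(R,\kappa)>0$.}\label{tab:main}
\medskip
\begin{tabular}{|l||c|c|c|c|c|}
\hline
rounds & $1$ (fixed points) & $2$ & $3$ & $R$ & unlimited\\
\hline
\rule{0pt}{13pt}state task \eqref{eq:state} & $N$ & $k^{1/3}N^{2/3}$ &
$k^{3/7}N^{4/7}$ & $k(N/k)^{\beta_R}$ & $\sqrt{kN}$\\
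output task \eqref{eq:output} & $N$ & $N$ & $N$ & $N$ & $N$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:time} defines the cost model and analyzes the Laguerre method.
Section~\ref{sec:upper} constructs an algorithm with $R$ rounds
(Theorem~\ref{thm:upper}). Section~\ref{sec:lower} proves the matching lower
bounds (Theorems~\ref{thm:lower} and~\ref{thm:output}), and
Section~\ref{sec:conclusion} discusses their scope.

\section{Time Domain MOR and Rounds of Adaptation}\label{sec:time}

\subsection{Counting Solves and Rounds}\label{subsec:model}

An algorithm is given $n,B,C,T,N,k,\kappa,\eps$ and works in exact arithmetic.
It accesses $A$ only through \emph{solves}. In a solve at $s\in\C$ it submits any
vector $w$ and receives $v$ with $(sI-A)v=w$ or, at its choice, with
$(sI-A)^*v=w$. A solve at $s=\infty$ returns $Aw$ or $A^*w$. If $sI-A$ is
singular, which requires $\re s\le0$, the answer may be any solution, or a notice
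that none exists.

The solves are grouped into \emph{rounds}. At the start of a round, the algorithm
announces the expansion point of each solve in that round. These points may
depend on all earlier rounds. The right hand sides may depend on all earlier
answers, including those of the current round.

Let $m_R^{\rm st}$ and $m_R^{\rm out}$ be the least total numbers of solves with
which a deterministic algorithm with at most $R$ rounds achieves \eqref{eq:state}
and \eqref{eq:output}, respectively, for every system satisfying
\eqref{eq:class}. For $R=\infty$ the number of rounds is unrestricted.

The Sylvester equations in~\cite{HS} can be solved in one round, since the points
are the eigenvalues of a small pencil that is known in advance. IRKA stopped
after $R$ sweeps uses $R$ rounds. The low-rank ADI iteration with self-generated
shifts, and balanced truncation based on it, belong to $R=\infty$.

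\subsection{Orthogonal Expansions and Moment Matching}

In Sections~\ref{sec:time} and~\ref{sec:upper} we scale time so that $T=1$ and
$\|A\|\le N$. We use von Neumann's inequality: if a rational function $\phi$
satisfies $|\phi|\le1$ on $\re z\le0$, then $\|\phi(A)\|\le1$. For a
\emph{level} $\gamma\ge1$, put
\[
 \mathcal L_\gamma=L^2\big((0,\infty),e^{-2\gamma t}dt\big),\qquad
 P_\gamma(w)=\int_0^\infty e^{-2\gamma t}e^{tA}ww^*e^{tA^*}dt .
\]
Given \emph{poles} $\lambda_1,\dots,\lambda_r$ with $\re\lambda_l<0$, define the
expansion points $s_l=2\gamma-\bar\lambda_l$ and the positive numbers
$d_l=(s_l-\lambda_l)^{1/2}$. Let $f_l$ have the Laplace transform
\[
 \hat f_l(s)=\frac{d_l}{s-\lambda_l}\prod_{j<l}\frac{s-s_j}{s-\lambda_j}.
\]
These are the Takenaka--Malmquist functions, which are orthonormal in
$\mathcal L_\gamma$. Starting from $w_0=B$, the ADI iteration computes with $r$
solves
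\begin{equation}\label{eq:adi}
 v_l=d_l(s_lI-A)^{-1}w_{l-1},\qquad
 w_l=w_{l-1}-d_lv_l=(A-\lambda_lI)(A-s_lI)^{-1}w_{l-1}.
\end{equation}
We call $w_r$ the \emph{residual} of the poles at level $\gamma$. It is the image
of $B$ under a contraction that commutes with $A$. The following lemma is a form
of the known link between ADI and interpolatory MOR (see, e.g.~\cite{WP}).

\begin{lemma}[Orthogonal expansion]\label{lem:expansion}
The componentwise orthogonal projection of $h$ onto the span of $f_1,\dots,f_r$
in $\mathcal L_\gamma$ is $h_r=\sum_lv_lf_l$, and
\[
 \int_0^\infty e^{-2\gamma t}(h-h_r)(h-h_r)^*dt=P_\gamma(w_r),\qquad
 P_\gamma(w_{l-1})=v_lv_l^*+P_\gamma(w_l).
\]
\end{lemma}

\begin{proof}
Clearing denominators verifies
\[
 (sI-A)^{-1}w_{l-1}=\frac{d_l}{s-\lambda_l}v_l
 +\frac{s-s_l}{s-\lambda_l}(sI-A)^{-1}w_l .
\]
Hence $h-h_r$ has the transform
$\prod_l\frac{s-s_l}{s-\lambda_l}\,(sI-A)^{-1}w_r$. This vanishes at the $s_l$
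with their multiplicities, which is the same as orthogonality to all $f_l$. The
product has modulus one on $\re s=\gamma$, so Plancherel's theorem gives the
first identity. The second follows from the first by orthogonality.
\end{proof}

Every combination of $f_1,\dots,f_r$ with vector coefficients is the impulse
response of an asymptotically stable ROM of order $r$.

\subsection{The Laguerre Method}

Let all poles equal $-N$. Then the $f_l$ are Laguerre functions, and the only
expansion point is $s_0=N+2\gamma$. By dissipativity, for $v\ne0$,
\[
 \frac{\|(A+NI)v\|^2}{\|(A-s_0I)v\|^2}
 \le\frac{\|Av\|^2+N^2\|v\|^2}{\|Av\|^2+s_0^2\|v\|^2}
 \le\frac{2N^2}{N^2+s_0^2}\le1-\frac{2\gamma}{N+2\gamma}.
\]
Therefore
\begin{equation}\label{eq:laguerre}
 \|w_r\|\le\exp\Big(-\frac r{2+N/\gamma}\Big)\|B\| .
\end{equation}
For $\gamma=1$ and $r\ge(N+2)\log(4/\eps)$, Lemma~\ref{lem:expansion} gives
$\|h-h_r\|_T\le e\|w_r\|/\sqrt2\le\eps\|B\|/2$.

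Now let $V$ be an orthonormal basis of the span of $v_1,\dots,v_r$. The Galerkin
ROM $(A_r,B_r)=(V^*AV,V^*B)$ also satisfies \eqref{eq:class}, and
$V(s_0I-A_r)^{-j}B_r=(s_0I-A)^{-j}B$ for $1\le j\le r$. Its impulse response thus
has the same projection $h_r$ and obeys the same estimate. The triangle
inequality gives the following standard type of bound.

\begin{theorem}[One fixed expansion point]\label{thm:laguerre}
Assume \eqref{eq:class} and $0<\eps\le1$. One-sided matching of
$\lceil(N+2)\log(4/\eps)\rceil$ moments at $s_0=(N+2)/T$ approximates $h$ within
$\eps\|B\|$ in $\|\cdot\|_T$. Hence $m_1^{\rm st}$ and $m_1^{\rm out}$ are
$O(N\log(4/\eps))$.
\end{theorem}

Up to the scaling of time, this is the Laguerre method of~\cite{Eid,HS}.

\section{Moment Matching with Several Rounds}\label{sec:upper}

An expansion at level $\gamma$ describes $h$ up to times of order $1/\gamma$. We
start at a high level, select the poles that matter, refine them to a lower
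level, and repeat until $\gamma=1$. For $0<\eps\le1$ we put
\[
 L=\log(7k/\eps),\qquad \tau_*^2=2\tau_k^2+e^{-2L}\|B\|^2 .
\]
The number $\tau_*$ is used only in the analysis.

\subsection{Three Estimates for the Gramian}

We need the reproducing kernel thesis in the form given by
Treil~\cite[Theorem~1.1]{Tre}. It states that a Hankel operator $\Gamma$ from the
scalar Hardy space $H^2$ into a vector-valued space $H^2_-$ satisfies
$\|\Gamma\|\le2\sqrt e\,\sup\|\Gamma\varphi\|$, where $\varphi$ ranges over the
normalized reproducing kernels. Its use for contraction semigroups, as in
part~(iii) below, is due to Jacob and Partington~\cite{JP}.

\begin{lemma}[Gramian estimates]\label{lem:gramian}
Let $\gamma\ge\gamma'\ge1$ and $w\in\C^n$.
\begin{itemize}
\item[(i)] $\gamma'\|P_{\gamma'}(w)\|\le\gamma\|P_\gamma(w)\|\le\|w\|^2/2$.
\item[(ii)] If $w=FB$ for a contraction $F$ commuting with $A$, then
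$\tr P_\gamma(w)\le2k\|P_\gamma(w)\|+2\tau_k^2$.
\item[(iii)] $\|P_\gamma(w)\|^{1/2}\le2\sqrt e\,
\sup_{\re s>2\gamma}(2\re s-2\gamma)^{1/2}\|(sI-A)^{-1}w\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Subtracting the two Lyapunov equations gives
\[
 P_{\gamma'}(w)=P_\gamma(w)+2(\gamma-\gamma')\int_0^\infty
 e^{-2\gamma't}e^{tA}P_\gamma(w)e^{tA^*}dt .
\]
Both inequalities follow from $\|e^{tA}\|\le1$.

(ii) Since $\|e^{tA}w\|$ is nonincreasing,
$\tr P_\gamma(w)\le(1-e^{-2})^{-1}\int_0^1e^{-2\gamma t}\|Fh(t)\|^2dt$.
Let $W$ attain $\tau_k$. The component of $Fh$ in $FW$ contributes at most
$k\|P_\gamma(w)\|$ to this integral. The orthogonal component contributes at most
$\tau_k^2$.

(iii) Put $A_\gamma=A-\gamma I$ and choose $G$ with $G^*G=-A_\gamma-A_\gamma^*$.
The map $x\mapsto Ge^{tA_\gamma}x$ is an isometry into $L^2(0,\infty;\C^n)$.
Composing it with $u\mapsto\int_0^\infty e^{tA_\gamma}w\,u(t)\,dt$ gives a Hankel
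operator with scalar input and norm $\|P_\gamma(w)\|^{1/2}$. Under the usual
identification of $L^2(0,\infty)$ with $H^2$, the normalized reproducing kernels
are $(2\re z)^{1/2}e^{-zt}$, $\re z>0$. This proves (iii) with the supremum taken
over $\re s>\gamma$.

If $\gamma<\xi=\re s<2\gamma$, let $s'=s+2\gamma-\xi$. The resolvent identity and
$\|(sI-A)^{-1}\|\le1/\xi$ give
$\|(sI-A)^{-1}w\|\le(2\gamma/\xi)\|(s'I-A)^{-1}w\|$. Since
$(2\gamma/\xi)\sqrt{\xi-\gamma}\le\sqrt\gamma$, these $s$ can be omitted. The line
$\re s=2\gamma$ can be omitted by continuity.
\end{proof}

\subsection{Selection and Refinement of Poles}

Suppose that an approximation $\tilde h$ of $h$ is known. \emph{Greedy selection}
at level $\gamma$ chooses $\lambda_1,\lambda_2,\dots$ successively, so that the
norm of the coefficient $\langle\tilde h,f_l\rangle_{\mathcal L_\gamma}\in\C^n$
is at least half its supremum over $\re\lambda_l<0$. This is the selection rule
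of the adaptive Fourier decomposition~\cite{QW}. Since it is applied to
$\tilde h$, it requires no solves.

\begin{lemma}[Selection]\label{lem:selection}
Assume that
$\|\int_0^\infty e^{-2\gamma t}(h-\tilde h)(h-\tilde h)^*dt\|\le\delta^2$.
Select $K=\lceil1600kL\rceil+K'$ poles greedily, where $K'\ge1$. Their residual
satisfies
\[
 \|P_\gamma(w_K)\|\le400\max\{\delta^2,\ \tau_*^2/K'\}.
\]
\end{lemma}

\begin{proof}
Let $p_l=\|P_\gamma(w_l)\|$ and $t_l=\tr P_\gamma(w_l)$. Both are nonincreasing by
Lemma~\ref{lem:expansion}. We may assume $p_K>400\delta^2$. For every unit vector
$f\in\mathcal L_\gamma$, the coefficients of $h$ and $\tilde h$ differ by at most
$\delta$. By Lemma~\ref{lem:gramian}(iii), for $l\le K$,
\[
 \|v_l\|\ge\frac12\Big(\frac{\sqrt{p_{l-1}}}{2\sqrt e}-\delta\Big)-\delta
 \ge\frac{\sqrt{p_{l-1}}}{20}.
\]
Together with Lemma~\ref{lem:gramian}(ii), this gives
\[
 t_{l-1}-t_l\ge\frac{p_{l-1}}{400}\ge\frac{t_{l-1}-2\tau_k^2}{800k}.
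\]
As $t_0\le\|B\|^2$, the trace is at most $\tau_*^2$ after $\lceil1600kL\rceil$
steps. Each of the remaining $K'$ steps lowers it by at least $p_K/400$. Hence
$K'p_K\le400\tau_*^2$.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refinement}
Let $\gamma=q\gamma'$ with $q\in\mathbb N$ and $\gamma'\ge1$, and let $w$ be the
residual of a list of poles at level $\gamma$. Replace each pole $\lambda$ by the
$q$ poles $\lambda-2j\gamma'$, $0\le j<q$. The residual $w'$ of the new list at
level $\gamma'$ satisfies
$\gamma'\|P_{\gamma'}(w')\|\le\gamma\|P_\gamma(w)\|$.
\end{lemma}

\begin{proof}
Put $\mu_j=\lambda-2j\gamma'$. The expansion point of $\mu_j$ at level $\gamma'$
is $-\bar\mu_{j+1}$, and
\[
 \prod_{j=0}^{q-1}\frac{z-\mu_j}{z+\bar\mu_{j+1}}
 =\frac{z-\lambda}{z-(2\gamma-\bar\lambda)}
 \prod_{j=1}^{q-1}\frac{z-\mu_j}{z+\bar\mu_j}.
\]
The last product is bounded by one on $\re z\le0$. Thus $w'=Fw$ for a contraction
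$F$ commuting with $A$, and $P_{\gamma'}(w')=FP_{\gamma'}(w)F^*$. Now apply
Lemma~\ref{lem:gramian}(i).
\end{proof}

\subsection{The Algorithm and its Cost}

Let $\mu=\max\{(NL/k)^{\beta_R},L^2\}$. For $1\le j\le R$, let $\gamma_j$ be the
smallest power of two that is at least $\mu^{1-2^{j-R}}$. Then $\gamma_R=1$, and
for $j<R$
\begin{equation}\label{eq:levels}
 \gamma_j/\gamma_{j+1}\in\mathbb N,\qquad
 \gamma_j^2/\gamma_{j+1}\le4\mu,\qquad \gamma_j\ge L .
\end{equation}
The initial list consists of $\lceil5RL(2+N/\gamma_1)\rceil$ copies of the pole
$-N$. Round $j=1,\dots,R$ has three steps.
\begin{enumerate}
\item Run \eqref{eq:adi} for the current list at level $\gamma_j$. Denote the
residual by $w^{(j)}$ and the projection from Lemma~\ref{lem:expansion} by
$h^{(j)}$.
\item Select $\lceil1600kL\rceil+K_j'$ poles greedily for $h^{(j)}$ at level
$\gamma_j$, where $K'_j=400^{R+1-j}k\gamma_j$.
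\item If $j<R$, refine the selected poles to level $\gamma_{j+1}$ to obtain the
next list. If $j=R$, return $\Pi h^{(R)}$, where $\Pi$ is the orthogonal
projector in $\mathcal L_1$ belonging to the selected poles.
\end{enumerate}

We claim that
\begin{equation}\label{eq:invariant}
 \gamma_j\|P_{\gamma_j}(w^{(j)})\|\le400^{\,j-R-1}\,\tau_*^2/k .
\end{equation}
For $j=1$ this follows from \eqref{eq:laguerre} and Lemma~\ref{lem:gramian}(i),
because $e^{-10RL}\le400^{-R}e^{-2L}/k$. If \eqref{eq:invariant} holds for $j$,
then Lemmas~\ref{lem:expansion} and~\ref{lem:selection} show that the residual $w$
of the selected poles satisfies
$\gamma_j\|P_{\gamma_j}(w)\|\le400^{\,j-R}\tau_*^2/k$. Lemma~\ref{lem:refinement}
then gives \eqref{eq:invariant} for $j+1$.

In the last round, the Gramians of $w^{(R)}$ and of the residual of the selected
poles thus have norm at most $\tau_*^2/k$. By Lemma~\ref{lem:gramian}(ii), both
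have trace at most $3\tau_*^2$. Consequently,
\[
 \|h-\Pi h^{(R)}\|_{\mathcal L_1}^2
 \le\|h-\Pi h\|_{\mathcal L_1}^2+\|h-h^{(R)}\|_{\mathcal L_1}^2\le6\tau_*^2 ,
\]
and $\|h-\Pi h^{(R)}\|_T^2\le6e^2\tau_*^2\le100\tau_k^2+\eps^2\|B\|^2$.

Since $NL/k\le\mu^{2-2^{1-R}}\le\mu\gamma_1$, the first round takes $O(Rk\mu)$
solves. Round $j+1$ takes $(\lceil1600kL\rceil+K_j')\gamma_j/\gamma_{j+1}$
solves, which is $O(400^Rk\mu)$ by \eqref{eq:levels}. We have shown the following.

\begin{theorem}[Upper bound for $R$ rounds]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Assume
\eqref{eq:class}, let $k,R\in\mathbb N$ and $0<\eps\le1$, and put
$L=\log(7k/\eps)$. With $R$ rounds and at most
\[
 C_0^R\,\big(k(NL/k)^{\beta_R}+kL^2\big)
\]
solves, the algorithm returns an asymptotically stable ROM of order at most
$C_0kL$ that satisfies \eqref{eq:state} with $\kappa=10$.
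\end{theorem}

Since $\beta_R\le\frac12+2^{-R}$, taking $R=1+\lceil\log_2\log_2N\rceil$ gives
$m^{\rm st}_\infty=O\big(\sqrt{kN}\,L^2(\log N)^{O(1)}\big)$ for $k\le N$.

\begin{remark}\label{rem:exist}
Lemma~\ref{lem:selection} with $\tilde h=h$, $\gamma=1$ and $K'=400k$ shows that
there always exist $O(kL)$ expansion points for which \eqref{eq:adi} achieves
\eqref{eq:state} with $\kappa=10$. The lower bound of the next section therefore
measures the cost of finding such points.
\end{remark}

\section{The Limits of Adaptation}\label{sec:lower}

We now scale time so that $T=N/3$ and $\|A\|\le3$. We fix a deterministic
algorithm with at most $m$ solves and construct the system while the algorithm
runs, in the manner of the resisting oracles of~\cite{NY}. The system contains
many candidate resonances. All but $k$ of them are damped in directions that the
algorithm has not yet explored.

\subsection{Answering the Solves}\label{subsec:oracle}

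Let $\cQ\subset\C^n$ be the span of $B$, $C^*$ and all vectors exchanged so far.
For the state task we take $C=0$. A \emph{model} is a Hilbert space $\mathcal H$
with a dissipative operator $A$ of norm at most $3$, together with a linear
isometry $\iota:\cQ\to\mathcal H$ under which all answered equations are true.

If a new right hand side is not in $\cQ$, we append to $\mathcal H$ a summand
$\C$ with $A=-1$ and map the new orthogonal direction to it. We then solve in
$\mathcal H$. If the solution is not in $\iota\cQ$, we extend $\iota$
isometrically by an unused direction of $\C^n$. The answer is the preimage of the
solution. Solvability can fail below only on finite-dimensional summands. These
are never changed, so such a notice also stays true.

At the end, $\dim\mathcal H$ will be bounded in terms of $m,N,k,R,\kappa$ alone,
and we choose $n$ larger than this bound from the start. Padding with summands
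$-1$ and extending $\iota$ to a unitary map yields a matrix that satisfies
\eqref{eq:class} and agrees with all answers.

Integrals over the unit circle $\T$ refer to normalized arc length. For $a$ in
the unit disc $\D$, let $\varphi_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$, so that
$|\varphi_a|^2$ is the Poisson kernel. For a finite multiset $\alpha\subset\D$
with Blaschke product $\theta$, let
\[
 \cR(\alpha)=\bar\theta H^2\ominus z\theta H^2
 =\Big\{\frac{p(z)}{\prod_{a\in\alpha}(z-a)(1-\bar az)}:\
 \deg p\le2|\alpha|\Big\}\subset L^2(\T).
\]
This space is closed under conjugation on $\T$, and
$\cR(\alpha)\cR(\alpha')\subset\cR(\alpha\cup\alpha')$, where multiplicities add.
By the Fej\'er--Riesz theorem, each nonnegative element of $\cR(\alpha)$ is
$|\chi|^2$ for some $\chi\in\cR(\alpha)$.

A \emph{cell} with frequency $\omega\in[0,1]$ is a summand $L^2(\T)$ of the model
on which $A$ is multiplication by
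\[
 \psi(z)=\ii\omega-1+z ,
\]
together with a multiset $\alpha$ such that the components of $\iota\cQ$ in this
summand lie in $\cR(\alpha)$. We denote the component of $B$ by $g$, and define
the \emph{load}
\[
 \Lambda(\zeta)=\sum_{a\in\alpha}|\zeta-a|^{-1},\qquad\zeta\in\T .
\]

Each solve adds one point $a$ to $\alpha$. For $s=\infty$ we take $a=0$. For
finite $s$, put $\sigma=s-\ii\omega+1$. The solve multiplies by $1/(\sigma-z)$ or
by its conjugate. If $|\sigma|\neq1$, we let $a$ be whichever of $\sigma$ and
$1/\bar\sigma$ lies in $\D$.

If $|\sigma|=1$, we first modify the cell. Let $\sigma'=(1+\eps')\sigma$,
$a=1/\bar\sigma'$ and $\nu=(z-\sigma)/(z-\sigma')$. Choose $\nu'\in\cR(\{a\})$
with $|\nu|^2+|\nu'|^2=1$. The isometry $f\mapsto(\nu f,\nu'f)$ replaces the cell
by two cells and preserves all equations. We close the second one by
Lemma~\ref{lem:close} below. The first continues the cell, and there the solve
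has a solution in $\cR(\alpha\cup\{a\})$. We call this step a \emph{notch}. By
choosing each $\eps'>0$ small enough we ensure two properties:
\begin{itemize}
\item the summands closed in notches carry a part of $B$ of arbitrarily small
total norm;
\item in each cell, the product of all factors $|\nu(\zeta)|^2$ is at least $1/2$
whenever $\zeta\in\T$ has distance at least $1/(2N)$ from the corresponding
points $\sigma$.
\end{itemize}

In all cases the new point satisfies
\begin{equation}\label{eq:load}
 |\zeta-a|^{-1}\le1+|\psi(\zeta)-s|^{-1},\qquad\zeta\in\T .
\end{equation}
Indeed, $|\psi(\zeta)-s|=|\zeta-\sigma|$. For $|\sigma|>1$ we have
$|\zeta-1/\bar\sigma|=|\zeta-\sigma|/|\sigma|$ and $|\sigma|\le1+|\zeta-\sigma|$.
For a notch, apply this to $\sigma'$ and use $|\zeta-\sigma'|\ge|\zeta-\sigma|$.

\subsection{Closing and Splitting Cells}

\begin{lemma}[Closing]\label{lem:close}
Replace a cell by $\cR(\alpha)$ and $A$ by its compression to this space. The
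result is again a model. The function $\langle e^{tA}g,g\rangle$, $t\ge0$, is
unchanged, and
\begin{equation}\label{eq:energy}
 \int_0^\infty\|e^{tA}g\|^2dt\le
 \int_\T|g|^2\Big(1+2\sum_{a\in\alpha}|\varphi_a|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Compression preserves dissipativity and the norm bound. It preserves the answered
equations, including the adjoint ones, because both vectors in each equation lie
in $\cR(\alpha)$.

Let $Z$ be the compression of multiplication by $z$. Since $\cR(\alpha)$ is the
orthogonal difference of two invariant subspaces, $Z^jg$ is the projection of
$z^jg$ for all $j\ge0$. Moreover,
\begin{equation}\label{eq:poisson}
 e^{tA}g=e^{\ii\omega t}\sum_{j\ge0}e^{-t}\frac{t^j}{j!}Z^jg ,
\end{equation}
which proves the claim on $\langle e^{tA}g,g\rangle$. The weights $e^{-t}t^j/j!$
have sum one over $j$ and integral one over $t$. By convexity, the left side of
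\eqref{eq:energy} is at most $\sum_j\|Z^jg\|^2$. For an orthonormal basis $(u_l)$
of $\cR(\alpha)$, Bessel's inequality gives
\[
 \sum_{j\ge0}\|Z^jg\|^2=\sum_l\sum_{j\ge0}|\langle z^jg,u_l\rangle|^2
 \le\int_\T|g|^2\sum_l|u_l|^2 .
\]
Taking $\bar\theta$ times the Takenaka--Malmquist basis of
$H^2\ominus z\theta^2H^2$ shows that
$\sum_l|u_l|^2=1+2\sum_a|\varphi_a|^2$.
\end{proof}

We call the left side of \eqref{eq:energy} the \emph{energy} of the closed cell.
We will use the elementary inequality $|1-\varrho z|\ge|1-z|/2$ for $|z|\le1$ and
$0\le\varrho\le1$. For $a_0=(1-\Delta)\zeta_0$ with $\zeta_0\in\T$ and
$0<\Delta\le1$, it gives
\begin{equation}\label{eq:overlap}
 \int_\T|\varphi_{a_0}|^2|\varphi_a|^2=\frac{1-|aa_0|^2}{|1-\bar aa_0|^2}
 \le\frac2{|1-\bar aa_0|}\le\min\Big\{\frac2\Delta,\frac4{|\zeta_0-a|}\Big\}.
\end{equation}

The next lemma hides a sharper resonance in a cell wherever the load is small. It
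is a quantitative use of the isometric embeddings of model spaces studied by
Clark~\cite{Cla} and Aleksandrov~\cite{Ale}.

\begin{lemma}[Splitting]\label{lem:split}
Let $0<\Delta\le1$, $\zeta\in\T$ and $\Lambda(\zeta)\le4/\Delta$. Put
$\eta=\Delta/136$.
\begin{itemize}
\item[(i)] For $a'=\varrho\zeta$ with $0\le\varrho<1$, there is
$\chi\in\cR(\alpha\cup\alpha\cup\{0,a'\})$ with $\frac12\le|\chi|^2\le\frac32$
such that $f\mapsto(\sqrt\eta\,\varphi_{a'}f,\ \chi f)$ is isometric on
$\cR(\alpha)$.
\item[(ii)] There is $\chi\in\cR(\alpha\cup\alpha\cup\{0\})$ with
$\frac12\le|\chi|^2\le\frac32$ and $\int_\T(1-|\chi|^2)^2\le68\eta^2/\Delta$ such
that $f\mapsto(\sqrt\eta\,f(\zeta),\ \chi f)\in\C\oplus L^2(\T)$ is isometric on
$\cR(\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Theta$ be the unimodular multiple of $z\theta^2$ with $\Theta(\zeta)=1$.
Between $\zeta$ and $z\in\T$, a Blaschke factor with zero $a$ changes by
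\[
 \frac{(1-|a|^2)|z-\zeta|}{|z-a||\zeta-a|}\le\frac{2|z-\zeta|}{|\zeta-a|}.
\]
Thus $|1-\Theta(z)|\le(1+4\Lambda(\zeta))|z-\zeta|\le17|z-\zeta|/\Delta$. For
$0\le\varrho\le1$ and $a'=\varrho\zeta$, put
\[
 H=\frac{1+\bar a'z}{1-\bar a'z},\qquad F=(1-\Theta)H .
\]
Since $|H|\le4/|z-\zeta|$, we have $|F|\le68/\Delta$ on $\T$. For $\varrho=1$ the
pole of $H$ at $\zeta$ cancels. Hence $1-\eta\re F$ has values in
$[\frac12,\frac32]$, and it equals $|\chi|^2$ for some $\chi$ in the stated space.

For $\varrho<1$ we have $\re H=|\varphi_{a'}|^2$, so that
\[
 \eta|\varphi_{a'}|^2+|\chi|^2=1+\eta\re(\Theta H).
\]
If $f\in\cR(\alpha)$, then $\theta f$ and $\theta\bar f$ belong to $H^\infty$.
Thus $|f|^2\Theta H$ extends analytically to $\D$ and vanishes at $0$, and its
integral is zero. This proves (i). The isometry in (ii) follows by dominated
convergence as $\varrho\to1$. Finally, for $\varrho=1$ the function $F$ is
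$1+\bar\zeta z$ times the reproducing kernel of $H^2\ominus\Theta H^2$ at $\zeta$.
Therefore $\int_\T|F|^2\le4|\Theta'(\zeta)|\le68/\Delta$.
\end{proof}

Within a cell, the answered equations are pointwise identities between continuous
functions. Both maps therefore lead to a new model. The second summand is a cell,
which we always close at once. In (i), the first summand continues the cell, with
multiset $\alpha\cup\{a'\}$. In (ii), it is a \emph{mode}, that is, a summand $\C$
with $A=\psi(\zeta)$.

To find points of small load, define for real $\xi$
\[
 \cU(\xi)=\sum_s\Big(1+\frac1{|\xi-\im s|}\Big).
\]
The sum runs over the points announced so far, with multiplicity, and $s=\infty$
contributes $1$. We call $\xi$ \emph{$\Delta$-good} if $\cU(\xi)\le1/\Delta$.

\begin{lemma}[Good frequencies]\label{lem:good}
Let $1/N\le\Delta\le1$ and $M=m(5+2\log(4N))$. The points of $[-1,2]$ that are not
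$\Delta$-good have measure at most $M\Delta$. If an interval of length $\Delta/2$
contains a $\Delta$-good point, then $\cU\le2/\Delta$ on the whole interval.
\end{lemma}

\begin{proof}
The $\Delta$-neighborhoods of the numbers $\im s$ have measure at most $2m\Delta$.
On the rest of $[-1,2]$, the integral of $\cU$ is at most
$m(3+2\log(1+3/\Delta))$. Markov's inequality gives the first claim. A good point
has distance at least $\Delta$ from each $\im s$. Moving it by at most $\Delta/2$
at most doubles each term of $\cU$.
\end{proof}

\subsection{The State Error}

Fix $R\in\mathbb N\cup\{\infty\}$ and $\kappa\ge1$, and let $\eps\le N^{-1/4}$.
The construction has $J$ stages, where $J=R$ for finite $R$ and $J=1$ for
$R=\infty$. A small constant $\delta=\delta(J,\kappa)\in(0,1)$ is fixed at the
end. We assume that $N/k$ is large in terms of $J$ and $\delta$. Stage $j$ starts
with $K_j$ cells and has a width $\Delta_j$. These numbers will satisfy
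\begin{equation}\label{eq:budget}
 \frac{K_j}{\Delta_j}\le\delta kT,\qquad \Delta_1\le T^{-1/2},\qquad
 \Delta_{j+1}\le\frac{\Delta_j}2,\qquad\Delta_J\ge\frac1N .
\end{equation}

\subsubsection*{The cells of one stage}

Each cell of stage $j$ carries nested intervals $I_1\supset\dots\supset I_j$. The
interval $I_l$ has length $\Delta_l/2$ and midpoint $\xi_l$, with $\xi_1=\omega$.
The intervals $I_j$ of different cells are disjoint. Each $I_j$ contains a point
that is $\Delta_j$-good with respect to all solves performed on the cell. For
$\xi\in I_1$ put
\[
 \zeta(\xi)=\sqrt{1-(\xi-\omega)^2}+\ii(\xi-\omega),\qquad
 a_l=(1-\Delta_l)\zeta(\xi_l),\qquad \eta_l=\Delta_l/136 .
\]
The map $\zeta$ is $2$-Lipschitz, $\im\psi(\zeta(\xi))=\xi$, and
$\re\psi(\zeta(\xi))\ge-(\xi-\omega)^2\ge-1/T$.

A cell starts with $g=\varphi_{a_1}$ and $\alpha=\{a_1\}$, so that $\|B\|^2=K_1$.
It passes from stage $l$ to stage $l+1$ by Lemma~\ref{lem:split}(i), with
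$\Delta=\Delta_l$ and $a'=a_{l+1}$. Up to notches, a cell of stage $j$ thus has
\[
 |g|^2=|\varphi_{a_j}|^2\prod_{l<j}\eta_l|\varphi_{a_l}|^2 .
\]
For $\xi\in I_j$ and $\zeta=\zeta(\xi)$ we obtain
\begin{equation}\label{eq:cell}
 \Lambda(\zeta)\le\frac2{\Delta_j}+\sum_{l\le j}\frac1{\Delta_l}
 \le\frac4{\Delta_j},\qquad
 |g|\le|\varphi_{a_j}|\ \text{on }\T,\qquad
 \eta_j|g(\zeta)|^2\ge\tfrac12\,544^{-j}.
\end{equation}
The first bound follows from \eqref{eq:load} and Lemma~\ref{lem:good}, and it
permits the next splitting. The second follows from
$|\varphi_{a_l}|^2\le2/\Delta_l$. For the third, $|\zeta-a_l|\le2\Delta_l$ gives
$|\varphi_{a_l}(\zeta)|^2\ge1/(4\Delta_l)$. The notches cost at most the factor
$\frac12$, because $\zeta$ has distance at least $\Delta_j/2\ge1/(2N)$ from their
points $\sigma$.

A cell leaves stage $j$ by being closed or split. In either case one summand is
closed. Its component of $B$ has squared modulus at most
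$\frac32|\varphi_{a_j}|^2$, and its multiset consists of at most three copies of
$\alpha$ and two further points. By \eqref{eq:energy}, \eqref{eq:overlap} and
\eqref{eq:cell}, its energy is at most
\begin{equation}\label{eq:cost}
 \frac32\Big(1+24\Lambda(\zeta(\xi_j))+\frac8{\Delta_j}\Big)\le\frac{160}{\Delta_j}.
\end{equation}

\subsubsection*{Finitely many rounds}

Put
\[
 q=\big\lfloor(\delta T/k)^{1/(2^R-1)}\big\rfloor,\qquad X=kq^{2^{R-1}},\qquad
 K_j=Xq^{-2^{j-1}},\qquad\Delta_j=\frac{qK_j}{X^2}.
\]
For large $N/k$ we have $q\ge2$ and $X\ge c(R,\delta)\,k(N/k)^{\beta_R}$. Since
$\beta_R>\frac12$, also $X\ge\sqrt{kT}$. The $K_j$ are integers, and
\[
 K_R=k,\qquad\Delta_1=\frac1X,\qquad
 \frac{\Delta_{j+1}}{\Delta_j}=\frac{K_{j+1}}{K_j}=\frac{K_j}X\le\frac12,\qquad
 \frac{K_j}{\Delta_j}=k^2q^{2^R-1}\le\delta kT .
\]
This gives \eqref{eq:budget}. Suppose that
\begin{equation}\label{eq:few1}
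 M\le X/8 .
\end{equation}

Once the first round is announced, the $\Delta_1$-good points of $[0,1]$ have
measure at least $7/8$. Since $K_1\Delta_1\le\frac12$, we can successively pick
$K_1$ of them with mutual distances greater than $\Delta_1/2$. They are the
frequencies of the initial cells, and we answer the first round.

Once round $j+1$ is announced, the points that are not $\Delta_{j+1}$-good have
measure at most $M\Delta_{j+1}\le K_j\Delta_j/8$. The middle halves of the
intervals $I_j$ are disjoint and have length $\Delta_j/4$. Hence at least
$K_j/2\ge K_{j+1}$ of them contain a $\Delta_{j+1}$-good point $\xi_{j+1}$, and
then $I_{j+1}\subset I_j$. Before answering any solve of the new round, we pass
$K_{j+1}$ of these cells to stage $j+1$ and close all others. After round $R$,
exactly $k$ cells remain.

\subsubsection*{Unlimited rounds}

Put $\Delta_1=(kT)^{-1/2}$ and $K_1=\lfloor\delta\sqrt{kT}\rfloor$, so that
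\eqref{eq:budget} holds. The frequencies are
$0,\Delta_1,\dots,(K_1-1)\Delta_1$. Suppose that
\begin{equation}\label{eq:few2}
 M\le\delta\sqrt{kT}/4 .
\end{equation}
Whenever new points are announced, we close every cell whose interval no longer
contains a $\Delta_1$-good point, and only then answer. The estimate
\eqref{eq:cost} applies, because these cells have not seen the new solves. As
$\cU$ only increases, Lemma~\ref{lem:good} shows that at most $2M$ cells are
closed in this way. For large $N/k$ we have $2M\le K_1-k$. When the algorithm
stops, we keep $k$ cells and close the others.

\subsubsection*{The final system}

In both cases, we split each of the $k$ remaining cells by
Lemma~\ref{lem:split}(ii) at $\zeta(\xi_J)$, with $\Delta=\Delta_J$. The model is
now finite-dimensional, and we identify it with a system on $\C^n$ as in
Section~\ref{subsec:oracle}. Write $h=h'+h''$, where $h'$ is the component in the
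span of the $k$ modes. By \eqref{eq:budget}, \eqref{eq:cell} and \eqref{eq:cost},
with sufficiently small notches,
\[
 \|h'\|_T^2\ge\frac k{2e^2\,544^{J}},\qquad
 \tau_k^2\le\|h''\|_T^2\le161J\delta k,\qquad
 \eps^2\|B\|^2\le N^{-1/2}\delta kT\Delta_1\le\delta k .
\]
Since $|\chi|^2\ge\frac12$, every vector of $\cQ$ has at most half of its squared
norm in the modes. Taking adjoints gives
$\|\Pi_\cQ h'(t)\|^2\le\frac12\|h'(t)\|^2$. For sufficiently small
$\delta(J,\kappa)$ it follows that
\[
 \|(I-\Pi_\cQ)h\|_T\ge\frac{\|h'\|_T}{\sqrt2}-\|h''\|_T>\kappa\tau_k+\eps\|B\| .
\]

The reflection $S=2\Pi_\cQ-I$ fixes $\cQ$. The matrix $SAS$ therefore agrees with
all answers as well. It satisfies \eqref{eq:class}, has the same $\tau_k$, and has
the impulse response $Sh$. As $h-Sh=2(I-\Pi_\cQ)h$, no function $\tilde h$
satisfies \eqref{eq:state} for both systems. A correct algorithm must thus violate
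\eqref{eq:few1} or \eqref{eq:few2}, respectively. This proves the main result.

\begin{theorem}[Lower bound for the state]\label{thm:lower}
For every $R\in\mathbb N\cup\{\infty\}$ and $\kappa\ge1$ there is
$c=c(R,\kappa)>0$ such that, for $1\le k\le cN$ and $0<\eps\le N^{-1/4}$,
\[
 m_R^{\rm st}\ \ge\ c\,\frac{k\,(N/k)^{\beta_R}}{\log N}.
\]
In particular, in this range a deterministic algorithm with unlimited adaptation
needs at least $c\sqrt{kN}/\log N$ solves to achieve \eqref{eq:state} on the
class \eqref{eq:class}, whatever the order or form of the approximation it
returns.
\end{theorem}

\subsection{The Output Error}

For the output, two cells can cancel each other, so that the candidate resonances
contribute nothing to $\rho_k$. Let $\eps\le N^{-3/2}$, let
$\delta=\delta(\kappa)\in(0,1)$ be small, and let $N$ be so large that
$\Delta:=1/(\delta T)\le1$. Suppose that $M\le\delta T/2$.

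For each frequency $\omega=jT^{-1/2}$, $0\le j\le\sqrt T$, take two cells with
$\alpha=\emptyset$. Let $B$ have the components $(1,1)$ and $C^*$ the components
$(1,-1)$ in each pair. Then $\|B\|\|C\|\le4\sqrt T$. We answer all solves, using
the same notches in both cells of a pair. The components of $B$ and $C^*$ remain
$(g,g)$ and $(g,-g)$ with $|g|\le1$.

When the algorithm stops, Lemma~\ref{lem:good} provides a $\Delta$-good point
$\xi\in[0,1]$. Take a pair with $|\xi-\omega|\le T^{-1/2}$, and define
$\zeta=\zeta(\xi)$ by the same formula as before. Then $\Lambda(\zeta)\le1/\Delta$,
$\re\psi(\zeta)\ge-1/T$ and $|g(\zeta)|^2\ge\frac12$. Split either the first or
the second cell of this pair by Lemma~\ref{lem:split}(ii), and close all cells.
Both choices agree with all answers. By Lemma~\ref{lem:close}, all other pairs
cancel in $Ch$, including those closed in notches. The two systems thus have
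$Ch=\pm(y'+y'')$, where
\[
 y'(t)=\eta|g(\zeta)|^2e^{t\psi(\zeta)},\qquad
 y''(t)=\int_\T e^{t\psi}|g|^2\big(|\chi|^2-1\big).
\]
The function $y'$ is an impulse response of order one, and
$\|y'\|_T\ge\eta/(2e)$. Expanding $e^{t\psi}$ as in \eqref{eq:poisson}, and using
convexity and Bessel's inequality, gives
\[
 \int_0^\infty|y''|^2dt\le\int_\T\big(1-|\chi|^2\big)^2\le68\eta^2\delta T .
\]
Hence $\rho_k\le\|y''\|_T\le\eta\sqrt{68\delta}$. Moreover,
$\eps\|B\|\|C\|\le4/T=544\,\delta\eta$. On one of the two systems, the error of
the algorithm is at least $\|y'+y''\|_T\ge\eta/(2e)-\eta\sqrt{68\delta}$. For
small $\delta(\kappa)$ this contradicts \eqref{eq:output}. Together with
Theorem~\ref{thm:laguerre}, we obtain the second row of Table~\ref{tab:main}.

\begin{theorem}[Fixed points are nearly optimal for the output]\label{thm:output}
There is an absolute constant $C_1$, and for every $\kappa\ge1$ there is
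$c=c(\kappa)>0$, such that for $N\ge1/c$, $k\ge1$ and $0<\eps\le N^{-3/2}$,
\[
 c\,\frac N{\log N}\ \le\ m_\infty^{\rm out}\ \le\ m_1^{\rm out}\ \le\
 C_1N\log(4/\eps).
\]
\end{theorem}

\begin{remark}
All four theorems remain valid if $\|f\|_T^2$ is replaced throughout by
$T^{-1}\int_0^\infty e^{-2t/T}\|f\|^2dt$. Up to scaling, this is the squared
$\mathcal H_2$ norm for the system with matrix $A-I/T$, which is the criterion of
IRKA. Indeed, the upper bounds were proved in this norm before a factor $e$ was
lost, and the unweighted $\tau_k$ is at most $e$ times the weighted one. In the
lower bounds, the energies were estimated on $(0,\infty)$, the notches remain
negligible, and the weighted mean of $|e^{t\psi(\zeta)}|^2$ for a mode is at least
$\frac14>e^{-2}$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

For dissipative systems, the worst-case advantage of adapted over fixed expansion
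points depends on what is approximated. For the state, adaptation lowers the
number of solves from about $N$ to about $\sqrt{kN}$ and no further. The exponent
after $R$ rounds is exactly $\beta_R$, and $O(\log\log N)$ rounds give the full
gain up to logarithmic factors. For a scalar output, no deterministic method in
our cost model improves on the Laguerre time domain method by more than
logarithmic factors, at the tolerances considered.

These statements concern the worst case in arbitrary dimension. They are
consistent with the better accuracy of IRKA at equal reduced order in the examples
of~\cite{HS}. They do not cover methods that inspect the entries of $A$, and
smaller classes such as Hermitian $A$ can be much easier. The constants in
Theorem~\ref{thm:upper} have not been optimized, and we make no claim about
practical running times. The exact logarithmic factors remain open, as does the
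question of whether the lower bounds extend to randomized algorithms.

\end{document}
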